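# Fixed Assignment Can Lose to Random Assignment in Multilevel Splitting: A Counterexample and Corrected Variance Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the variance of multilevel splitting estimates of a reach probability. The main theorem of Ma and Blom (2022) ranks four splitting methods, from smallest to largest variance, as fixed assignment, residual multinomial splitting, multinomial splitting and multinomial resampling. We show that this theorem is false as stated. For every number of particles $N\ge5$ there are three levels, depending on $N$, for which standard Brownian motion gives exactly the reverse ranking. The counterexample follows from one second-moment identity, which also gives short proofs of three corrected statements. The ranking holds when there are at most two levels. For a fixed process and fixed levels, it holds up to an error $o(1/N)$. For a scalar time-homogeneous diffusion with one-sided levels, multinomial resampling has the largest of the four variances for every $N$.

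**Keywords** Multilevel splitting · Interacting particle system · Reach probability · Resampling · Counterexample

## 1 Introduction

Safety analysis often asks for the small probability that a diffusion enters an unsafe set before a deadline. Multilevel splitting surrounds the unsafe set by nested sets, called levels, and estimates the probability of passing from each level to the next. Cérou et al. (2006) analysed this procedure as an Interacting Particle System (IPS), in the Feynman-Kac framework of Del Moral (2004).

At each level the surviving particles are copied to restore a population of size $N$. Four ways of doing so are fixed assignment splitting (FAS), residual multinomial splitting (RMS), multinomial splitting (MS) and multinomial resampling (MR). Garvels (2000) compared FAS with MR under an independence assumption, and L'Ecuyer et al. (2006) discuss fixed and random assignment as implementations of splitting. In particle filtering, Douc et al. (2005) compared the conditional variances of single resampling steps, while Gerber et al. (2019) and Webber (2019) compared asymptotic errors.

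Write $V_X$ for the variance of the final estimate when method $X$ is used at every level. The main result of Ma and Blom (2022, Theorem 4) asserts that

$$V_{FAS}\le V_{RMS}\le V_{MS}\le V_{MR},\tag{1}$$

with no restriction on the diffusion, the levels or $N$.

Our aim was a simpler proof of (1) at this strength. **No such proof exists, because (1) is false in this generality.** Theorem 1 below reverses all three inequalities at once. The published argument bounds the variance of the product of survival fractions up to the level that follows a modified splitting step, and then applies this bound to the product over all levels. But a splitting step also changes the covariances between later survival fractions, and that change can have either sign. The one-step comparisons of Ma and Blom are correct. We reprove them, and we prove two further valid forms of (1).

The tools are not new. Proposition 1 is the variance formula of simple random sampling, and it condenses Propositions 2–5 of Ma and Blom (2022). For MR, Proposition 2 is the recursion behind the second-moment formula of Cérou et al. (2011); see also Cérou et al. (2026, Proposition 2.11). Theorem 3 uses the standard martingale decomposition of the error, as in Del Moral (2004) and Webber (2019, Sect. 3.2). Koskela et al. (2024, Sect. 3.4) give a related counterexample for a different quantity, the probability that particle lineages merge. We know of no earlier counterexample to (1). All results about the particle system that we use are proved here.

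Section 2 defines the IPS and the four methods. Section 3 gives the second-moment identity. Section 4 states the four theorems and proves the three positive ones. Section 5 proves the counterexample, and Section 6 concludes.

## 2 IPS Estimation of a Reach Probability

### 2.1 Process and Levels

Let $\{x_t\}$ be an $\mathbb R^n$-valued diffusion with continuous paths and the strong Markov property. Fix $T>0$ and closed sets $D_m\subset\dots\subset D_1$ with $P(x_0\in D_1)=0$. Let $\tau_k$ be the minimum of $T$ and the first hitting time of $D_k$, and put $\tau_0=0$. The quantity to be estimated is

$$\gamma=P(\tau_m<T)=\prod_{k=1}^m\gamma_k,\qquad \gamma_k=P(\tau_k<T\mid\tau_{k-1}<T).$$

We assume $\gamma>0$. The states $\xi_k=(\tau_k,x_{\tau_k})$ form a Markov chain. Let $\pi_k$ be the law of $\xi_k$ given $\tau_k<T$, and let $\mu_k=\gamma_1\cdots\gamma_k\,\pi_k$.

All test functions below are bounded and measurable, and $\nu(f)$ denotes the integral of $f$ against $\nu$. Define

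$$M_kf(\xi)=\mathbb E\{f(\xi_k)1(\tau_k<T)\mid\xi_{k-1}=\xi\},\qquad\text{so that}\quad \mu_k(f)=\mu_{k-1}(M_kf).\tag{2}$$

Then $h_k=M_{k+1}\cdots M_m1$ is the probability of final success from a given state at level $k$, with $h_m=1$.

### 2.2 The Particle System

The IPS starts with $N$ independent draws from $\pi_0$. For $k=1,\dots,m$ it performs the following steps.

1. **Mutation.** Each particle is simulated, independently of the others, until it reaches $D_k$ or time $T$.
2. **Selection.** The $S_k$ particles that reach $D_k$ before $T$ survive. Their empirical law is $\tilde\pi_k$, and $\bar\gamma_k=S_k/N$. If $S_k=0$, the algorithm stops and all later $S_j$ are set to zero.
3. **Splitting.** If $k<m$, then $N$ copies are made from the survivors. Their empirical law is $\bar\pi_k$.

Put $Z_k=\bar\gamma_1\cdots\bar\gamma_k$ and $\Gamma_k=Z_k\tilde\pi_k$, with $\Gamma_k=0$ if $S_k=0$. The estimate of $\gamma$ is $\bar\gamma=Z_m=\Gamma_m(1)$, and $V_X=\mathrm{Var}\{\bar\gamma\}$ under method $X$.

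Let $\mathcal F_k$ denote the history up to and including selection at level $k$. For $k=0$ we take $\mathcal F_0$ trivial, $Z_0=1$ and $\Gamma_0=\tilde\pi_0=\pi_0$, and $\bar\pi_0$ is the empirical law of the initial draws.

### 2.3 The Four Splitting Methods

Suppose there are $s\ge1$ survivors, and let $r=N\bmod s$. Each method first copies every survivor equally often. It then fills the remaining places by uniform draws from the survivors.

| Method | Fixed copies of each survivor | Number of draws | Replacement |
|---|---|---|---|
| FAS | $\lfloor N/s\rfloor$ | $r$ | without |
| RMS | $\lfloor N/s\rfloor$ | $r$ | with |
| MS | $1$ | $N-s$ | with |
| MR | $0$ | $N$ | with |

We say that $X$ *precedes* $Y$ if $X$ stands above $Y$ in this table.

## 3 Conditional Moment Characterizations

The empirical covariance of two functions over the survivors enters through

$$C_k(u,v)=\Gamma_k(1)\Gamma_k(uv)-\Gamma_k(u)\Gamma_k(v)=Z_k^2\,\mathrm{Cov}_{\tilde\pi_k}(u,v).\tag{3}$$

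In particular $C_k(u,u)\ge0$.

**Proposition 1:** *Let $1\le k<m$ and $S_k=s\ge1$. Under method $X$ we have $\mathbb E\{\bar\pi_k(u)\mid\mathcal F_k\}=\tilde\pi_k(u)$ and*

$$\mathrm{Cov}\{\bar\pi_k(u),\bar\pi_k(v)\mid\mathcal F_k\}=\frac{a_X(s)}N\,\mathrm{Cov}_{\tilde\pi_k}(u,v),\tag{4}$$

*where*

$$a_{FAS}(s)=\frac{r(s-r)}{N(s-1)},\quad a_{RMS}(s)=\frac rN,\quad a_{MS}(s)=\frac{N-s}N,\quad a_{MR}(s)=1,\tag{5}$$

*with $a_{FAS}(1)=0$. Moreover,*

$$0\le a_{FAS}(s)\le a_{RMS}(s)\le a_{MS}(s)\le a_{MR}(s)=1.\tag{6}$$

**Proof:** See Appendix A.

Set $a_X(0)=0$. Let $A_0=1$, and for $k\ge1$ let $A_k=a_X(S_k)$, where $X$ is the method used at level $k$.

**Proposition 2:** *For $0\le k<m$, and with $M=M_{k+1}$,*

$$\mathbb E\{\Gamma_{k+1}(f)\mid\mathcal F_k\}=\Gamma_k(Mf),\tag{7}$$

$$\begin{aligned}\mathbb E\{\Gamma_{k+1}(f)\Gamma_{k+1}(g)\mid\mathcal F_k\}={}&\Big(1-\frac1N\Big)\Gamma_k(Mf)\Gamma_k(Mg)+\frac1N\Gamma_k(1)\Gamma_k(M(fg))\\&-\frac{1-A_k}N\,C_k(Mf,Mg).\end{aligned}\tag{8}$$

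**Proof:** See Appendix A.

By (2) and (7), $\mathbb E\{\Gamma_k(f)\}=\mu_k(f)$ under every method. Comparing variances therefore amounts to comparing second moments. In (8) the method at level $k$ appears only through $A_k$, and a smaller $A_k$ lowers the right side only if $C_k(Mf,Mg)$ is positive.

## 4 Comparison of the Four Variances

Theorem 1 disproves (1). Theorem 2 contains the one-step results of Ma and Blom (2022, Theorems 2 and 3). Theorems 3 and 4 apply to any number of levels.

**Theorem 1:** *Let $\{x_t\}$ be standard Brownian motion on $\mathbb R$ with $x_0=0$. Let $T=1$, $m=3$ and*

$$D_1=(-\infty,-1]\cup[1,\infty),\qquad D_2=(-\infty,-2]\cup[4,\infty),\qquad D_3=[L,\infty).$$

*For every $N\ge5$ and all sufficiently large $L$, depending on $N$,*

$$V_{MR}<V_{MS}<V_{RMS}<V_{FAS}.\tag{9}$$

*For $N=5$ one may take $L=20$. For every $m>3$, (9) remains true after $m-3$ suitable levels are appended.*

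**Theorem 2:** *Let $1\le k<m$. Fix the methods used at levels $1,\dots,k-1$, and vary the method at level $k$. Then the four values of $\mathrm{Var}\{\bar\gamma_{k+1}\mid\mathcal F_k\}$ are ordered as in (1), and so are the four values of $\mathrm{Var}\{Z_{k+1}\}$. In particular, (1) holds if $m\le2$.*

**Theorem 3:** *Fix the process, $T$ and the levels. If $X$ precedes $Y$, then*

$$\limsup_{N\to\infty}N\,(V_X-V_Y)\le0.$$

*Suppose in addition that there is a level $k$, with $1\le k<m$, at which $h_k$ is not $\pi_k$-a.s. constant, $\gamma_k<1/2$, and $1/\gamma_k$ is not an integer. Then (1) holds, with strict inequalities, for all sufficiently large $N$.*

**Theorem 4:** *Let $\{x_t\}$ be scalar and time-homogeneous, and let $D_k=[L_k,\infty)$ with $x_0<L_1<\dots<L_m$. Then $V_X\le V_{MR}$ for each of the four methods $X$, every $m$ and every $N$.*

Theorem 1 is proved in Section 5.

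**Proof of Theorem 2:** The history $\mathcal F_k$ has the same law in the four systems, so we may take it to be the same. Put $f=g=1$ in (7) and (8). The conditional mean of $Z_{k+1}$ does not depend on the method. Its conditional second moment is nondecreasing in $A_k$, because $C_k(M1,M1)\ge0$.

By (6), the conditional variances of $Z_{k+1}=Z_k\bar\gamma_{k+1}$ are thus ordered. So are those of $\bar\gamma_{k+1}$, which all vanish if $Z_k=0$. Taking expectations of the conditional moments orders $\mathrm{Var}\{Z_{k+1}\}$. For $m=2$ take $k=1$; for $m=1$ no splitting occurs. **Q.E.D.**

**Proof of Theorem 3:** For $0\le f\le1$, (7) and (8) give

$$N\,\mathrm{Var}\{\Gamma_{k+1}(f)\mid\mathcal F_k\}=\Gamma_k(1)\Gamma_k(M(f^2))-\Gamma_k(Mf)^2-(1-A_k)C_k(Mf,Mf)\le1.\tag{10}$$

By (7), the sequence $\Gamma_j(M_{j+1}\cdots M_kf)$, $j=0,\dots,k$, is a martingale from the constant $\mu_k(f)$ to $\Gamma_k(f)$. Its increments are orthogonal, so (10) yields $\mathrm{Var}\{\Gamma_k(f)\}\le k/N$. Under every method, therefore, $\Gamma_k(f)\to\mu_k(f)$ and $S_k/N\to\gamma_k$ in probability.

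Now sum the expectations of (10) along the martingale $\Gamma_k(h_k)$, which runs from $\gamma$ to $\bar\gamma$. All terms are bounded, so

$$NV_X=c+\sum_{k=1}^{m-1}\sigma_k^2\,\mathbb E_X\{a_X(S_k)\}+o(1),\qquad \sigma_k^2=\mu_k(1)^2\,\mathrm{Var}_{\pi_k}(h_k).\tag{11}$$

Here $\mathbb E_X$ is expectation under method $X$, and $c$ depends on neither $X$ nor $N$.

Let $\langle y\rangle$ be the fractional part of $y$. The function $\psi(p)=p\langle1/p\rangle(1-\langle1/p\rangle)$ is continuous on $(0,1]$. For $s\ge2$ and $p=s/N$, (5) reads

$$a_{FAS}(s)=\frac s{s-1}\psi(p),\qquad a_{RMS}(s)=p\langle1/p\rangle,\qquad a_{MS}(s)=1-p.$$

Whichever method generates $S_k$, the means of $a_{FAS}(S_k)$, $a_{MS}(S_k)$ and $a_{MR}(S_k)$ therefore tend to $\psi(\gamma_k)$, $1-\gamma_k$ and $1$. Taking expectations in (6) under RMS gives

$$\psi(\gamma_k)-o(1)\le\mathbb E_{RMS}\{a_{RMS}(S_k)\}\le1-\gamma_k+o(1).$$

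So each summand of (11) is ordered as in (1), up to $o(1)$. This proves the first claim.

At a level satisfying the additional assumptions, $\sigma_k^2>0$, and $p\langle1/p\rangle$ is continuous at $p=\gamma_k$. The four means then tend to

$$\psi(\gamma_k)<\gamma_k\langle1/\gamma_k\rangle<1-\gamma_k<1.$$

By (11), $\liminf N(V_Y-V_X)>0$ whenever $X$ precedes $Y$. **Q.E.D.**

**Remark** A non-integrality condition of this kind also appears in the central limit theorem for residual resampling of Douc et al. (2005, Sect. 4).

**Proof of Theorem 4:** By path continuity, a survivor at level $k\ge1$ is located at $L_k$. It is thus described by its arrival time $t\in(0,T)$. Let $\Delta_k$ be the passage time from $L_k$ to $L_{k+1}$, possibly infinite. Time homogeneity gives

$$M_{k+1}f(t)=\mathbb E\{f(t+\Delta_k)1(t+\Delta_k<T)\}.$$

Let $\mathcal K$ be the class of bounded, nonnegative, nonincreasing functions on $(0,T)$. It contains $1$ and is closed under products and under $M_{k+1}$. For $u,v\in\mathcal K$ and survivors $t_1,\dots,t_s$, Chebyshev's sum inequality gives

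$$C_k(u,v)=\frac{Z_k^2}{2s^2}\sum_{i,j}\big(u(t_i)-u(t_j)\big)\big(v(t_i)-v(t_j)\big)\ge0.$$

We prove by induction on $k$ that

$$\mathbb E_X\{\Gamma_k(f)\Gamma_k(g)\}\le\mathbb E_{MR}\{\Gamma_k(f)\Gamma_k(g)\}\qquad\text{for all }f,g\in\mathcal K.\tag{12}$$

Equality holds for $k=1$, since no splitting has yet occurred. For the step to $k+1$, take expectations in (8). The first two terms are ordered by (12), applied to the pairs $(Mf,Mg)$ and $(1,M(fg))$. The last term is nonpositive under $X$ and zero under MR. This proves (12), and $k=m$, $f=g=1$ gives the theorem. **Q.E.D.**

## 5 Brownian Motion Example

This section proves Theorem 1. The idea is that a level-1 survivor at $-1$ has the better chance of reaching $D_2$, whereas a survivor at $+1$ has the better chance of reaching $D_3$. The relevant covariance in (8) is then negative, and noisier splitting lowers the second moment.

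### 5.1 Notation and Gaussian Bounds

Let $\varphi$ be the standard normal density. By the reflection principle, Brownian motion rises by $d>0$ within unit time with probability $q(d)=2\int_d^\infty\varphi$. We use the values $0.3<q(1)<0.35$, $q(2)>0.0455$ and $q(3)<0.0027$, and the bounds

$$\tfrac12e^{-(d+1)^2/2}\le q(d)\le e^{-d^2/2},\qquad q(d+2)\le e^{-2d-2}q(d).\tag{13}$$

The first bound comes from integrating over $[d,d+1]$, and the second is the usual Gaussian tail bound. The third follows from $\varphi(y+2)=e^{-2y-2}\varphi(y)$.

Take $L\ge5$, so that $\gamma=q(L)$. Put

$$u=M_21,\qquad w=M_31,\qquad h=M_2w,\qquad\kappa=\mathrm{Cov}_{\pi_1}(u,h).$$

Every level-2 survivor is located at $-2$ or $4$. At these states $0\le w\le\varepsilon$, where $\varepsilon=q(L-4)$.

### 5.2 The Variance with Three Levels

Apply (8) with $k=2$ and $f=g=1$:

$$\mathbb E\{\bar\gamma^2\mid\mathcal F_2\}=\frac1N\Gamma_2(1)\Gamma_2(w)+\Big(1-\frac1N\Big)\Gamma_2(w)^2-\frac{1-A_2}NC_2(w,w).$$

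The last two terms together are a difference of two numbers in $[0,\varepsilon^2]$.

For the first term, apply (8) with $k=1$, $f=1$ and $g=w$. The law of $\Gamma_1$ is the same under all methods. So the only part of $\mathbb E\{\Gamma_2(1)\Gamma_2(w)\}$ that depends on the method is $N^{-1}\mathbb E\{A_1C_1(u,h)\}$.

Given $S_1=s\ge1$, the survivors are $s$ independent draws from $\pi_1$. Their empirical covariance has mean $(1-1/s)\kappa$, and $Z_1=s/N$. Hence $\mathbb E\{C_1(u,h)\mid S_1\}=S_1(S_1-1)\kappa/N^2$, and

$$V_X=b+\frac\kappa{N^4}\,e_X+\rho_X,\qquad e_X=\mathbb E\{S_1(S_1-1)a_X(S_1)\},\qquad|\rho_X|\le\varepsilon^2,\tag{14}$$

where $b$ does not depend on $X$.

The variable $S_1$ is binomial with parameters $N$ and $\gamma_1$, where $\gamma_1\in[q(1),2q(1)]\subset[0.3,0.7]$ does not depend on $L$. For $N\ge5$, (5) gives

$$(a_{RMS}-a_{FAS})(N-2)=\frac2{N(N-3)},\quad(a_{MS}-a_{RMS})(2)\ge\frac{N-3}N,\quad(a_{MR}-a_{MS})(2)=\frac2N.$$

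Together with (6), this shows that $e_{FAS}<e_{RMS}<e_{MS}<e_{MR}$. Let $\delta_N>0$ be the smallest of these three gaps. It does not depend on $L$.

### 5.3 The Covariance Is Negative

We have $\pi_1(u)=\gamma_2$ and $\mu_1(h)=q(L)$. The Markov property gives

$$\gamma_1\kappa=\mathbb E\{u(\xi_1)1(\tau_3<1)\}-\gamma_2\,q(L).$$

We split the expectation according to the point at which $D_1$ is entered.

- If $x_{\tau_1}=1$, the process must move by $3$, up or down, to reach $D_2$. So $u(\xi_1)\le2q(3)$, and this case contributes at most $2q(3)q(L)$.
- If $x_{\tau_1}=-1$ and $\tau_3<1$, the process falls by $1$ and then rises by $L+1$ within unit time. By symmetry and the strong Markov property, this has probability at most $q(L+2)$. By (13), this case contributes at most $e^{-12}q(L)$.

Also $\gamma_2\ge P(\tau_2<1)\ge q(2)$. Therefore

$$\gamma_1\kappa\le\big(0.0054+e^{-12}-0.0455\big)q(L)<-q(L)/25.$$

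Since $0<\gamma_1\le1$, it follows that

$$\kappa<-q(L)/25.\tag{15}$$

### 5.4 Completion of the Proof of Theorem 1

If $X$ precedes $Y$, then (14) and (15) give

$$V_X-V_Y\ge\frac{\delta_N}{25N^4}\,q(L)-2q(L-4)^2.$$

By (13), the right side is positive as soon as

$$4\exp\Big(\frac{(L+1)^2}2-(L-4)^2\Big)<\frac{\delta_N}{25N^4}.\tag{16}$$

The left side of (16) tends to zero as $L\to\infty$, while the right side is a positive constant. This proves (9).

For $N=5$, both $P(S_1=2)$ and $P(S_1=3)$ are at least $10\cdot0.3^5=0.0243$. The differences listed in Section 5.2, multiplied by $s(s-1)$, are at least $4/5$. So $\delta_5>0.019$, and the right side of (16) exceeds $10^{-6}$. For $L=20$ the left side is $4e^{-35.5}<10^{-14}$.

For $m>3$, fix $N$ and $L$ satisfying (16), and append the levels $D_{3+j}=[L+j\theta,\infty)$, $j=1,\dots,m-3$, with $\theta>0$. By Brownian scaling, the at most $N(m-3)$ additional passage times are $\theta^2$ times independent, a.s. finite variables whose law does not depend on $\theta$. Their sum tends to zero as $\theta\downarrow0$, while every level-3 survivor has a positive time left that does not depend on $\theta$. Hence $P(Z_m\ne Z_3)\to0$ under each method. The estimates lie in $[0,1]$, so the four variances converge to their three-level values, and (9) persists for small $\theta$. **Q.E.D.**

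## 6 Conclusion

The variance ordering of Ma and Blom (2022, Theorem 4) holds for at most two levels and can be completely reversed for any larger number of levels. It remains valid up to $o(1/N)$ for every fixed model. It holds strictly for large $N$ under the additional assumptions of Theorem 3.

The counterexample uses a final passage probability far smaller than $1/N$, so it is not an argument against FAS with well-chosen levels. Nor does it conflict with the geometric Brownian motion experiments of Ma and Blom. Their model, with exact hitting times, is covered by Theorem 4 above, which shows that none of the other three methods is worse than MR. We have not determined whether FAS, RMS and MS are ordered among themselves for every $N$ in that one-sided setting.

## Appendix A. Derivation of the Conditional Moments

### Proof of Proposition 1

Condition on $\mathcal F_k$, write $c=\mathrm{Cov}_{\tilde\pi_k}(u,v)$, and let $\ell$ be the number of draws. The fixed copies contribute $(N-\ell)\tilde\pi_k(u)$ to $N\bar\pi_k(u)$, and each draw has law $\tilde\pi_k$. This gives the mean.

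With replacement the draws are independent, so the sums of $u$ and of $v$ over the draws have covariance $\ell c$. Without replacement, and for $s\ge2$, two distinct draws have covariance

$$\frac{s^2\tilde\pi_k(u)\tilde\pi_k(v)-s\tilde\pi_k(uv)}{s(s-1)}-\tilde\pi_k(u)\tilde\pi_k(v)=-\frac c{s-1}.$$

The two sums then have covariance $\ell c-\ell(\ell-1)c/(s-1)=\ell(s-\ell)c/(s-1)$. For $s=1$, FAS makes no draws. Dividing by $N^2$ and reading $\ell$ from the table in Section 2.3 gives (4) and (5).

Finally, $s-r\le s-1$ if $r\ge1$, and $r=N-s\lfloor N/s\rfloor\le N-s$. This gives (6). **Q.E.D.**

### Proof of Proposition 2

If $Z_k=0$, both sides of (7) and (8) vanish. Otherwise, $\Gamma_{k+1}(f)$ is $Z_k/N$ times the sum of $f$ over the mutated particles, with failed particles counted as zero.

Given $\mathcal F_k$ and the $N$ copies, the mutations are independent. So $\Gamma_{k+1}(f)$ has conditional mean $Z_k\bar\pi_k(Mf)$, and its conditional covariance with $\Gamma_{k+1}(g)$ is

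$$\frac{Z_k^2}N\,\bar\pi_k\big(M(fg)-Mf\,Mg\big).$$

Now average over the copies using Proposition 1. Its formulas also hold for the $N$ independent initial draws, with coefficient $A_0=1$. The mean gives (7), and the law of total covariance gives

$$N\,\mathrm{Cov}\{\Gamma_{k+1}(f),\Gamma_{k+1}(g)\mid\mathcal F_k\}=\Gamma_k(1)\Gamma_k\big(M(fg)-Mf\,Mg\big)+A_kC_k(Mf,Mg).$$

By (3), $\Gamma_k(1)\Gamma_k(Mf\,Mg)=C_k(Mf,Mg)+\Gamma_k(Mf)\Gamma_k(Mg)$. Substituting this, dividing by $N$ and adding the product of the conditional means gives (8). **Q.E.D.**

## References

- Cérou F, Del Moral P, Guyader A (2011) A nonasymptotic theorem for unnormalized Feynman-Kac particle models. *Ann Inst H Poincaré Probab Statist* 47(3):629–649
- Cérou F, Del Moral P, Le Gland F, Lezaud P (2006) Genetic genealogical models in rare event analysis. *Latin Am J Probab Math Stat* 1:181–203
- Cérou F, Héas P, Rousset M (2026) Extended variance estimation in Sequential Monte Carlo. arXiv:2612.13796
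- Del Moral P (2004) *Feynman-Kac formulae: genealogical and interacting particle systems with applications*. Springer, New York
- Douc R, Cappé O, Moulines E (2005) Comparison of resampling schemes for particle filtering. arXiv:cs/0507025
- Garvels MJJ (2000) *The splitting method in rare event simulation*. PhD Thesis, University of Twente
- Gerber M, Chopin N, Whiteley N (2019) Negative association, ordering and convergence of resampling methods. *Ann Stat* 47(4):2236–2260
- Koskela J, Jenkins PA, Johansen AM, Spanò D (2024) Genealogical processes of sequential Monte Carlo methods and other non-neutral population models under rapid mutation. arXiv:2406.16465
- L'Ecuyer P, Demers V, Tuffin B (2006) Splitting for rare-event simulation. In: *Proceedings of the 2006 Winter Simulation Conference*, pp 137–148
- Ma H, Blom HAP (2022) Random assignment versus fixed assignment in multilevel importance splitting for estimating stochastic reach probabilities. *Methodol Comput Appl Probab* 24
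- Webber RJ (2019) Unifying Sequential Monte Carlo with resampling matrices. arXiv:1903.12583
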